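# Adjustment Sets in Chain Graphs and Maximally Oriented Graphs in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal structure is only partly known, a set of covariates can be used for adjustment only if it is valid in every DAG compatible with what is known. Van der Zander and Liśkiewicz (2016) find such a set in time $\mathcal O(n^4)$ if the knowledge is given as a chain graph with $n$ nodes and $m$ edges. Later orientation algorithms lower this to $\mathcal O(n^3)$. We solve the problem in time $\mathcal O(n+m)$, for any number of exposures and outcomes, both in chain graphs and in maximally oriented partially directed acyclic graphs (MPDAGs), which may contain semi-directed cycles. The same computation finds all outcomes on which the causal effect is identifiable. If one compatible DAG is supplied, the bound holds for every mixed graph whose strong components are closed under three of Meek's four rules. Without any one of these three rules, the problem is as hard as a graph or matrix problem for which no linear-time algorithm is known.

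## 1 Introduction

Adjusting for covariates is the standard way to remove confounding from observational data, and a causal DAG tells us which covariates may be used (Pearl 2009). For a known DAG there is a complete criterion (Shpitser, VanderWeele, and Robins 2010), and an adjustment set can be found in linear time (van der Zander, Liśkiewicz, and Textor 2019).

Data and background knowledge usually determine only a mixed graph, which stands for a possibly exponential number of Markov equivalent DAGs. Van der Zander and Liśkiewicz (2016, Theorem 5) showed that a set valid in all of them can be found in time $\mathcal O(n^4)$ if the mixed graph is a chain graph. They obtained linear time for the subclass of restricted chain graphs and left other mixed graphs open. The expensive part of their method orients the edges whose direction is forced. Wienöbst, Bannach, and Liśkiewicz (2021a) do this in time $\mathcal O(n+dm)$, where $d$ is the degeneracy of the skeleton. This yields the best published bound for chain graphs that we know of, and it is cubic on dense graphs.

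For MPDAGs, Perković, Kalisch, and Maathuis (2017) gave a complete criterion and a polynomial-time procedure. The first condition of the criterion, *amenability*, also characterizes identifiability (Perković 2020). They base its test on possible descendants, for which they state a linear-time search along unshielded paths. Such a search does not by itself decide amenability. In the triangle $X-V-Y$, $X\to Y$, the only offending path is shielded. Moreover, the nodes that an offending path may enter depend on the exposure at which it starts, and one search per exposure takes time $\mathcal O(|\mathbf X|(n+m))$, which is again cubic in the worst case. For graphs representing a full equivalence class these difficulties do not arise, and Henckel, Würtzen, and Weichwald (2024) handle all outcomes in one linear-time search.

We give a linear-time algorithm for both chain graphs and MPDAGs. It rests on a reduction that holds in every mixed graph: it suffices to know one compatible DAG and which edges at the exposures can be reversed. From this information we compute all outcomes for which amenability fails. The searches for the different exposures are carried out together, in two passes over a tree of cliques. We also determine which of Meek's rules are needed for a linear bound.

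Sections 2 and 3 fix notation and state the known results we use. Section 4 presents the algorithm and the theorems. Sections 5 to 8 prove correctness and running time, and Section 9 proves the hardness results.

## 2 Definitions

A *mixed graph* $\mathcal G=(\mathbf V,\mathbf E)$ has directed and undirected edges, with at most one edge between two nodes. It is given by adjacency lists, and $n=|\mathbf V|$, $m=|\mathbf E|$. We write $Pa_{\mathcal G}(V)$ for the parents of $V$, and $\mathcal G-\mathbf W$ for the subgraph induced by $\mathbf V\setminus\mathbf W$. A path is *directed*, or *causal*, if all its edges point towards its last node. Every node is its own descendant. A path from $\mathbf X$ is *proper* if only its first node is in $\mathbf X$. Colliders and blocking in DAGs are defined as usual (Pearl 2009). A *v-structure* is an induced subgraph $A\to B\leftarrow C$.

Two nodes lie in the same *strong component* if each can be reached from the other without traversing a directed edge backwards. A *chain graph* is a mixed graph with no directed edge inside a strong component, that is, with no semi-directed cycle. Its strong components are called *chain components*.

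A DAG is a *consistent extension* of $\mathcal G$, or just an *extension*, if it has the skeleton and the v-structures of $\mathcal G$ and contains all directed edges of $\mathcal G$. The set of extensions is $CE(\mathcal G)$. An edge is *reversible in $\mathcal G$* if two extensions orient it differently. Given $\mathbf X$, a *boundary edge* is an edge with exactly one end in $\mathbf X$.

DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl 1990). The *CPDAG* $\mathcal D^*$ of a DAG $\mathcal D$ keeps the directions shared by all DAGs equivalent to $\mathcal D$ and leaves the other edges undirected.

A graph is *closed* under one of the rules of Meek (1995) if the corresponding configuration does not occur as an induced subgraph:

- **R1:** $A\to B-C$, with $A,C$ non-adjacent.
- **R2:** $A\to B\to C$ and $A-C$.
- **R3:** $A\to B\leftarrow C$, with $A,C$ non-adjacent, and a fourth node with undirected edges to all three.
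- **R4:** $A\to B\to C$, with $A,C$ non-adjacent, and a fourth node with undirected edges to all three.

An *MPDAG* has no directed cycle and is closed under all four rules.

An ordering of the nodes of an undirected graph is *perfect* if the earlier neighbors of each node form a clique. A graph has a perfect ordering if and only if it is chordal. Directing the edges along perfect orderings gives exactly the acyclic orientations without v-structures.

## 3 Covariate Adjustment and Markov Equivalence

We consider distributions with positive densities and write sums also for integrals. If $P$ factorizes according to a DAG $\mathcal D$, then $P(\mathbf y\mid do(\mathbf x))$ is the marginal on $\mathbf Y$ of
$$\prod_{V\notin\mathbf X}P(v\mid pa_{\mathcal D}(V)),\tag{1}$$
with $\mathbf X$ fixed to $\mathbf x$. For pairwise disjoint $\mathbf X,\mathbf Y,\mathbf Z$, the set $\mathbf Z$ is an *adjustment set* relative to $(\mathbf X,\mathbf Y)$ in $\mathcal D$ if $P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z)P(\mathbf z)$ for all such $P$. It is an adjustment set in $\mathcal G$ if it is one in every extension of $\mathcal G$.

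**Fact 1** (Shpitser, VanderWeele, and Robins 2010; Perković et al. 2018). *$\mathbf Z$ is an adjustment set in a DAG if and only if*

- *(a) it contains no descendant of a node outside $\mathbf X$ that lies on a proper causal path from $\mathbf X$ to $\mathbf Y$, and*
- *(b) it blocks all proper non-causal paths from $\mathbf X$ to $\mathbf Y$.*

**Fact 2** (Andersson, Madigan, and Perlman 1997a). *Let $\mathcal H$ be the undirected part of $\mathcal D^*$, that is, the graph on $\mathbf V$ formed by its undirected edges.*

- *(a) If $A\to B-C$ is in $\mathcal D^*$, then so is $A\to C$.*
- *(b) No directed edge of $\mathcal D^*$ joins two nodes of one component of $\mathcal H$.*
- *(c) The DAGs equivalent to $\mathcal D$ are exactly those obtained from $\mathcal D^*$ by directing $\mathcal H$ along a perfect ordering.*

Thus, if $\mathcal D\in CE(\mathcal G)$, the extensions of $\mathcal G$ come from the perfect orderings of $\mathcal H$ that respect those directed edges of $\mathcal G$ which lie in $\mathcal H$.

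An edge $A\to B$ of a DAG is *covered* if $Pa(B)=Pa(A)\cup\{A\}$.

**Fact 3** (Chickering 1995). *A DAG can be turned into any equivalent DAG by successive reversals of covered edges. Only edges on which the two DAGs differ are reversed, and all intermediate graphs are DAGs equivalent to both.*

If both DAGs are in $CE(\mathcal G)$, then so are all intermediate ones.

**Fact 4** (Meek 1995). *In an MPDAG that has an extension, every undirected edge is reversible.*

Three tasks are known to take time $\mathcal O(n+m)$:

- computing $\mathcal D^*$ from $\mathcal D$ (Chickering 1995; we recall the implementation in Section 8);
- finding an extension of an MPDAG, or reporting that it has none (Wienöbst, Bannach, and Liśkiewicz 2021a);
- finding an adjustment set in a DAG, or reporting that there is none (van der Zander, Liśkiewicz, and Textor 2019).

## 4 Main Results

A chain graph need not be an MPDAG, nor an MPDAG a chain graph. The following class contains both.

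**Definition 5 (Locally Closed Graph).** *A mixed graph is* locally closed *if each of its strong components induces a graph closed under R1, R2 and R4.*

The next notion restates the failure of amenability in terms of extensions, so that it applies to any mixed graph.

**Definition 6 (Ambiguous Nodes).** *A proper path from $\mathbf X$ with at least one edge is* ambiguous *if it is causal in some extension of $\mathcal G$ and its first edge is reversible. The set of last nodes of ambiguous paths is $Amb(\mathbf X)$.*

**Function** ADJUST$(\mathcal G,\mathbf X,\mathbf Y)$

1. Find $\mathcal D\in CE(\mathcal G)$, unless one is supplied. If there is none, return $\bot$.
2. Determine the reversible boundary edges.
3. Compute $Amb(\mathbf X)$.
4. If $\mathbf Y$ meets $Amb(\mathbf X)$, return $\bot$. Otherwise return an adjustment set of $\mathcal D$, or $\bot$ if $\mathcal D$ has none.

**Theorem 7.** *Let $\mathcal G$ be a chain graph or an MPDAG, and let $\mathbf X,\mathbf Y$ be disjoint node sets. In time $\mathcal O(n+m)$ one can find an adjustment set relative to $(\mathbf X,\mathbf Y)$, or determine that none exists, or determine that $CE(\mathcal G)=\emptyset$.*

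**Theorem 8.** *Let a mixed graph $\mathcal G$ be given together with one extension. If $\mathcal G$ is locally closed, the problem of Theorem 7 can be solved in time $\mathcal O(n+m)$. For arbitrary $\mathcal G$ it can be solved in time $\mathcal O((k+1)(n+m))$, where $k$ is the number of nodes incident to undirected boundary edges.*

Membership of $\mathcal G$ in the stated class is assumed, not tested. Both theorems follow at once from three propositions.

**Proposition 9.** *Let $\mathcal D\in CE(\mathcal G)$. If $\mathbf Y$ meets $Amb(\mathbf X)$, then $\mathcal G$ has no adjustment set. Otherwise all extensions give the same $P(\mathbf y\mid do(\mathbf x))$, and $\mathcal G$ and $\mathcal D$ have the same adjustment sets.*

**Proposition 10.** *For every mixed graph, $Amb(\mathbf X)$ can be computed in time $\mathcal O(n+m)$ from one extension and the list of reversible boundary edges.*

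**Proposition 11.** *Step 1 takes time $\mathcal O(n+m)$ for chain graphs and MPDAGs. Step 2 takes time $\mathcal O(n+m)$ for locally closed graphs and $\mathcal O((k+1)(n+m))$ in general.*

Proposition 9 preserves the whole family of adjustment sets, and Steps 1 to 3 do not depend on $\mathbf Y$. This has further consequences.

**Corollary 12.** *In a chain graph or MPDAG with an extension, time $\mathcal O(n+m)$ suffices to test an adjustment set, to find one with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ for given $\mathbf I,\mathbf R$, and to find an inclusion-minimal one. After preprocessing $(\mathcal G,\mathbf X)$ in time $\mathcal O(n+m)$, identifiability of $P(\mathbf y\mid do(\mathbf x))$ can be decided for any $\mathbf Y$ in time $\mathcal O(|\mathbf Y|)$.*

*Proof.* In Step 4 use the linear-time DAG algorithms for these tasks (van der Zander, Liśkiewicz, and Textor 2019; van der Zander and Liśkiewicz 2019).

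If $\mathbf Y$ avoids $Amb(\mathbf X)$, the effect is identifiable by Proposition 9. Otherwise, direct all non-reversible edges as in $\mathcal D$. This gives an MPDAG with the same extensions. It has a proper path from $\mathbf X$ to $\mathbf Y$ that starts with an undirected edge and on which no node has a directed edge to an earlier node. Such a path rules out identifiability (Perković 2020, Proposition 3.2). □

Finally, each of the three rules in Definition 5 matters. A node of an undirected graph is *simplicial* if its neighbors form a clique.

**Theorem 13.** *Let $c\ge2$, and consider mixed graphs given together with one extension. Suppose that the existence of an adjustment set can be decided in time $\mathcal O(n^c)$ for one of the following classes:*

- *(a) graphs closed under R2, R3 and R4, with $|\mathbf X|=|\mathbf Y|=1$;*
- *(b) graphs closed under R1, R2 and R3;*
- *(c) graphs closed under R1, R3 and R4.*

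*In cases (a) and (b), one can then decide in time $\mathcal O(N^c)$ whether an $N$-node graph has a simplicial node. In case (c), one can decide in time $\mathcal O(N^c)$ whether the Boolean product of two $N\times N$ matrices has a zero entry.*

*If $Amb(\mathbf X)$ can be computed in time $\mathcal O(n^c)$ for class (b), then triangles can be detected in time $\mathcal O(N^c)$.*

We prove Proposition 9 in Section 5, Proposition 10 in Sections 6 and 7, Proposition 11 in Section 8, and Theorem 13 in Section 9.

## 5 Reducing a Mixed Graph to One DAG

For MPDAGs, the content of Proposition 9 is due to Perković, Kalisch, and Maathuis (2017) and Perković (2020). We give a direct proof in our setting.

Suppose that some ambiguous path ends in $\mathbf Y$, and let $\pi=X,V_1,\dots,V_\ell$ be a shortest one. Let $\pi$ be causal in the extension $\mathcal D_1$, and let the extension $\mathcal D_2$ contain $V_1\to X$.

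For $2\le i<\ell$, the nodes $V_{i-1}$ and $V_{i+1}$ are non-adjacent. Otherwise $\mathcal D_1$ would contain $V_{i-1}\to V_{i+1}$, and $\pi$ could be shortened. The two DAGs have the same v-structures, so these $V_i$ are non-colliders on $\pi$ in $\mathcal D_2$. Nor is $V_1$ a collider, because $V_1\to X$.

Hence in $\mathcal D_2$ the path $\pi$ is proper, non-causal and without colliders. By Fact 1(b), an adjustment set of $\mathcal D_2$ contains an inner node of $\pi$. By Fact 1(a), an adjustment set of $\mathcal D_1$ contains none. So $\mathcal G$ has no adjustment set.

Now suppose that $\mathbf Y$ avoids $Amb(\mathbf X)$. All extensions admit the same distributions, so it suffices to show that they give the same effect. By Fact 3 we need only compare extensions $\mathcal D_1,\mathcal D_2$ that differ in one covered edge. There are three cases.

- *Both ends lie in $\mathbf X$.* The products (1) are identical.
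- *Neither end lies in $\mathbf X$.* The products agree because $P(a\mid\mathbf p)P(b\mid a,\mathbf p)=P(b\mid\mathbf p)P(a\mid b,\mathbf p)$, where $\mathbf p$ is the value of the common parents.
- *The edge is a boundary edge*, say $X\to V$ in $\mathcal D_1$. Let $\mathbf A$ be the set of nodes with a directed path, possibly of length zero, to $\mathbf Y$ in $\mathcal D_1-\mathbf X=\mathcal D_2-\mathbf X$. Then $V\notin\mathbf A$, since otherwise an ambiguous path would end in $\mathbf Y$. So every node of $\mathbf A$ has the same parents in both DAGs, and these lie in $\mathbf A\cup\mathbf X$. Summing (1) over the nodes outside $\mathbf A\cup\mathbf X$ in reverse topological order leaves just the factors for $\mathbf A$. These agree, and $\mathbf Y\subseteq\mathbf A$.

This proves Proposition 9.

## 6 A Criterion for Ambiguous Nodes

Let $\mathcal G$ be any mixed graph and $\mathcal D\in CE(\mathcal G)$. Let $\mathcal H$ be the undirected part of $\mathcal D^*$, and put $\mathcal F=\mathcal H-\mathbf X$. All reversible edges of $\mathcal G$ lie in $\mathcal H$. For $X\in\mathbf X$ we define three sets of nodes of $\mathcal F$:

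- $\mathbf N_X$ consists of the nodes joined to $X$ by an edge that is reversible in $\mathcal G$.
- $\mathbf K_X$ consists of the neighbors of $X$ in $\mathcal H$ that are parents of $X$ in $\mathcal D$ and are not in $\mathbf N_X$. They are parents of $X$ in every extension.
- $\mathbf Q_X$ is the union of the components of $\mathcal F-\mathbf K_X$ that meet $\mathbf N_X$.

**Lemma 14.** *For every $V\in\mathbf N_X$, the set $\mathbf K_X\cup\{V\}$ is a clique of $\mathcal F$.*

*Proof.* Some extension contains $V\to X$. In a perfect ordering of $\mathcal H$ that yields this extension, all nodes of $\mathbf K_X\cup\{V\}$ are earlier neighbors of $X$. □

**Theorem 15.** *$Amb(\mathbf X)$ is the set of descendants of $\bigcup_{X\in\mathbf X}\mathbf Q_X$ in $\mathcal D^*-\mathbf X$.*

*Proof.* Let $X,V_1,\dots,V_\ell$ be a shortest ambiguous path to a node $V_\ell$, and let it be causal in $\mathcal D_1$. Then $V_1\in\mathbf N_X$. If $\mathcal D^*$ contained $V_{i-1}\to V_i-V_{i+1}$ for some $i\geq 2$, Fact 2(a) would give a shorter ambiguous path. So for some $j$, the part $V_1,\dots,V_j$ lies in $\mathcal F$ and the part $V_j,\dots,V_\ell$ is directed in $\mathcal D^*$. In $\mathcal D_1$ every $V_i$ is a descendant of $X$, so none is in $\mathbf K_X$. Thus $V_j\in\mathbf Q_X$, which proves one inclusion.

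Appending a directed edge of $\mathcal D^*-\mathbf X$ to an ambiguous path gives an ambiguous path; by acyclicity no node is repeated. It therefore remains to show $\mathbf Q_X\subseteq Amb(\mathbf X)$.

Let $V_1,\dots,V_\ell$ be a shortest path in $\mathcal F-\mathbf K_X$ from $\mathbf N_X$ to a given node of $\mathbf Q_X$. It has no chord in $\mathcal H$, and only $V_1$ lies in $\mathbf N_X$. By Fact 3 there are two extensions that differ only in the edge between $X$ and $V_1$. Let $\mathcal D'$ be the one with $V_1\to X$ and $\mathcal D''$ the one with $X\to V_1$. We show that $X,V_1,\dots,V_\ell$ is causal in $\mathcal D''$.

This is clear for $\ell=1$. For $\ell\ge2$ we first show that $\mathcal D''$ contains $V_1\to V_2$. If $X$ and $V_2$ are not adjacent in $\mathcal H$, this follows from $X\to V_1$ and Fact 2(c). If they are adjacent in $\mathcal H$, then $V_2\notin\mathbf N_X\cup\mathbf K_X$ implies that every extension contains $X\to V_2$. So $\mathcal D'$ contains $V_1\to X\to V_2$, and by acyclicity $V_1\to V_2$. This edge is the same in $\mathcal D''$.

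Since the path has no chord in $\mathcal H$, Fact 2(c) now forces $V_i\to V_{i+1}$ for $i=2,\dots,\ell-1$ in turn. □

As an example, take the complete MPDAG on $X_1,X_2,V,Y$ with directed edges $X_2\to Y\to X_1$ and $X_2\to X_1$, and with undirected edges at $V$. Let $\mathbf X=\{X_1,X_2\}$. Then $\mathbf N_{X_1}=\mathbf N_{X_2}=\{V\}$, while $\mathbf K_{X_1}=\{Y\}$ and $\mathbf K_{X_2}=\emptyset$. Hence $\mathbf Q_{X_1}=\{V\}$ and $\mathbf Q_{X_2}=\{V,Y\}$. A search that marked $V$ as visited on behalf of $X_1$ and never returned to it would miss the ambiguous node $Y$.

## 7 Computing the Ambiguous Nodes

Each $\mathbf Q_X$ is defined in a different subgraph of $\mathcal F$. We compute their union without computing the individual sets. Exposures with $\mathbf N_X=\emptyset$ are ignored.

**A tree of cliques.** A topological order of $\mathcal D$ is a perfect ordering of $\mathcal F$. Add a new first node $O$, adjacent to all nodes of $\mathcal F$, and put it into every $\mathbf K_X$. The ordering stays perfect, Lemma 14 still holds, and the sets $\mathbf Q_X$ do not change.

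For $U\ne O$, let $\mathbf S_U$ be the set of earlier neighbors of $U$, and let $p(U)$ be the last of them. The *bag* of $U$ is $\mathbf B_U=\mathbf S_U\cup\{U\}$, and $\mathbf B_O=\{O\}$. Let $\mathcal T$ be the tree with root $O$ in which $U$ is a child of $p(U)$. This is the usual elimination tree.

Since $\mathbf S_U$ is a clique, $\mathbf B_U\cap\mathbf B_{p(U)}=\mathbf S_U$. We call this set the *separator* of the tree edge between $U$ and $p(U)$. The bags have total size $\mathcal O(n+m)$ and satisfy:

- **(T1)** Every bag is a clique, and every edge of $\mathcal F$ lies in a bag.
- **(T2)** The tree nodes whose bags contain a node $A$ form a subtree with top node $A$.

Property (T2) holds because $A\in\mathbf B_U$ and $A\ne U$ imply $A\in\mathbf B_{p(U)}$.

A *token* at $U$ is a pair $(U,\mathbf K)$ with $\mathbf K\subsetneq\mathbf B_U$. Its *size* is $|\mathbf K|+1$. Its *region* is the component of $\mathcal F-\mathbf K$ that contains the clique $\mathbf B_U\setminus\mathbf K$.

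One token for every pair $X\in\mathbf X$, $V\in\mathbf N_X$ would have total size $\sum_X|\mathbf N_X||\mathbf K_X|$ or more, which can be cubic. The next lemma avoids this.

**Lemma 16.** *In time $\mathcal O(n+m)$ one can construct tokens of total size $\mathcal O(n+m)$ whose regions have union $\bigcup_X\mathbf Q_X$.*

*Proof.* Fix $X$, write $\mathbf K=\mathbf K_X$, and let $L$ be the last node of $\mathbf K$. Then $\mathbf K\subseteq\mathbf B_L$. Using Lemma 14, we identify the component of each $V\in\mathbf N_X$ in $\mathcal F-\mathbf K$.

If $V$ precedes $L$, then $V\in\mathbf B_L\setminus\mathbf K$. The component is the region of $(L,\mathbf K)$.

If $V$ follows $L$, then $\mathbf K\subseteq\mathbf S_V$, and by (T2) $L$ is a proper ancestor of $V$ in $\mathcal T$. Let $C$ be the child of $L$ on the tree path to $V$. The tree path from $V$ to $C$ is also a path of $\mathcal F$, and all its nodes follow $L$. So $V$ and $C$ lie in the same component of $\mathcal F-\mathbf K$. From $\mathbf K\subseteq\mathbf B_V\cap\mathbf B_L$ and (T2) we get $\mathbf K\subseteq\mathbf S_C$. Two cases remain.

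- If $|\mathbf S_C|>|\mathbf K|$, then $C$ has a neighbor in $\mathbf S_C\setminus\mathbf K\subseteq\mathbf B_L\setminus\mathbf K$. The component is again the region of $(L,\mathbf K)$.
- If $|\mathbf S_C|=|\mathbf K|$, then $\mathbf S_C=\mathbf K$. The component is the region of $(C,\mathbf S_C)$.

We flag the tokens that occur and write each one down once. There is at most one token $(L,\mathbf K_X)$ per exposure and one token $(C,\mathbf S_C)$ per tree node. Their total size is therefore linear.

To find the nodes $C$, traverse $\mathcal T$ depth-first and keep the current root path in an array indexed by depth. When $V$ is visited, $C$ is the entry just after $L$. Each pair $(X,V)$ thus costs constant time, and there are at most $m$ pairs. □

We unite the regions with the two-pass schedule familiar from inference in junction trees (Shafer and Shenoy 1990). The point is that all tokens crossing a tree edge in one direction can be summarized by a single subset of its separator.

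**Lemma 17.** *For tokens of total size $s$, the union of their regions can be computed in time $\mathcal O(n+m+s)$.*

*Proof.* Say that a token $(U,\mathbf K)$ *reaches* a tree node $W$ if no separator on the tree path from $U$ to $W$ is contained in $\mathbf K$. We claim that its region is the union of the sets $\mathbf B_W\setminus\mathbf K$ over all $W$ that it reaches.

On the path to a reached node, consecutive bags share a node outside $\mathbf K$. By (T1), the union therefore lies in the region. Conversely, let $A\in\mathbf B_W\setminus\mathbf K$ with $W$ reached. By (T2), every tree node whose bag contains $A$ is reached, and by (T1) these bags contain all neighbors of $A$. So the union is closed under taking neighbors in $\mathcal F-\mathbf K$. It contains $\mathbf B_U\setminus\mathbf K$, and the claim follows.

The required set is thus $\bigcup_W(\mathbf B_W\setminus\mathbf J_W)$, where
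$$\mathbf J_W=\mathbf B_W\cap\bigcap\{\mathbf K:\text{a token }(\cdot,\mathbf K)\text{ reaches }W\}.$$
Here and below, an intersection over no sets imposes no restriction.

Let $U,W$ be neighbors in $\mathcal T$ with separator $\mathbf S$. Deleting their edge splits $\mathcal T$ into the side of $U$ and the side of $W$. Define the *message*
$$\mathbf M(U,W)=\mathbf S\cap\bigcap\{\mathbf K:\text{a token }(\cdot,\mathbf K)\text{ on the side of }U\text{ reaches }U\},$$
and call it *active* if it differs from $\mathbf S$.

A token on the side of $U$ reaches $W$ exactly if it reaches $U$ and $\mathbf S\not\subseteq\mathbf K$. So the message is active exactly if some token on that side reaches $W$. In that case
$$\mathbf M(U,W)=\mathbf B_W\cap\bigcap\{\mathbf K:\text{a token }(\cdot,\mathbf K)\text{ on the side of }U\text{ reaches }W\}.\tag{2}$$
Indeed, tokens that reach $U$ but not $W$ have $\mathbf K\supseteq\mathbf S$ and do not affect the message. Also, every token on the side of $U$ has $\mathbf K\cap\mathbf B_W\subseteq\mathbf S$ by (T2).

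The *inputs* of $U$ are the sets $\mathbf K$ of the tokens at $U$ and the active messages sent to $U$. By (2):

- $\mathbf J_U$ is the intersection of $\mathbf B_U$ with all inputs of $U$.
- $\mathbf M(U,W)$ is the intersection of $\mathbf S$ with all inputs of $U$ that do not come from $W$.

We first compute the messages $\mathbf M(U,p(U))$ from the leaves upwards. Each intersection is formed by counting, for every node of $\mathbf B_U$, the inputs that contain it.

We then go from the root downwards, so that all inputs of $U$ are known when $U$ is processed. The same counting gives the number $t(A)$ of inputs that do not contain $A$, for each $A\in\mathbf B_U$. Then $\mathbf J_U=\{A:t(A)=0\}$. For a child $W$, a node $A\in\mathbf S_W$ belongs to $\mathbf M(U,W)$ exactly if $t(A)=0$, or if $t(A)=1$ and $A\notin\mathbf M(W,U)$. This takes time $\mathcal O(|\mathbf S_W|)$ per child.

The work at $U$ is linear in the sizes of its bag, its tokens and its incident separators. Summing over $U$ gives the bound. □

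Given $\mathcal D$ and the reversible boundary edges, we obtain $\mathcal D^*$, $\mathcal F$ and all sets $\mathbf N_X,\mathbf K_X$ in linear time. Lemmas 16 and 17 give $\bigcup_X\mathbf Q_X$. By Theorem 15, one search along the directed edges of $\mathcal D^*-\mathbf X$ then gives $Amb(\mathbf X)$. This proves Proposition 10.

## 8 Algorithms for Extensions and Reversible Edges

**Extending a chain graph.** The method in the next lemma goes back to Andersson, Madigan, and Perlman (1997b). We include the proof to verify the time bound.

**Lemma 18.** *In time $\mathcal O(n+m)$ one can find an extension of a chain graph $\mathcal G$ or determine that it has none.*

*Proof.* In each chain component $\tau$, repeatedly visit an unvisited node $V$ that maximizes $|Pa_{\mathcal G}(V)|$ plus its number of visited neighbors in $\tau$. Direct the edges of $\tau$ in the order of the visits. With bucket queues this takes linear time. The result $\mathcal D$ is acyclic because $\mathcal G$ is a chain graph.

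Suppose that $\mathcal G$ has an extension $\mathcal D_0$. Let $\mathbf P$ be the set of parents in $\mathcal G$ of nodes of $\tau$. Consider the skeleton on $\tau\cup\mathbf P$ with $\mathbf P$ completed to a clique; this graph is never constructed. Listing $\mathbf P$ first, and then $\tau$ in a topological order of $\mathcal D_0$, gives a perfect ordering, since $\mathcal D_0$ has no new v-structure. So the graph is chordal.

Maximum cardinality search, which always visits a node with the most visited neighbors, produces a perfect ordering of any chordal graph (Tarjan and Yannakakis 1984). It may begin with the clique $\mathbf P$ and then continue exactly as our procedure does. Hence no v-structure of $\mathcal D$ uses an edge inside $\tau$, and $\mathcal D\in CE(\mathcal G)$.

It remains to test whether $\mathcal D\in CE(\mathcal G)$. For each $V$ with a parent in its own component, let $U$ be the last such parent, and test
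$$Pa_{\mathcal D}(V)\setminus\{U\}\subseteq Pa_{\mathcal D}(U).\tag{3}$$
If $\mathcal D$ is an extension, every other parent of $V$ is adjacent to $U$. That edge points into $U$, so (3) holds.

Conversely, suppose that (3) always holds. Take two parents of $V$, at least one of them in its component. If one is $U$, they are adjacent by (3). Otherwise both are parents of $U$, and they are adjacent by induction on the order. So $\mathcal D$ has no new v-structure.

Marking $Pa_{\mathcal D}(U)$ once for all $V$ with the same $U$ makes the tests linear in total. □

**Computing the CPDAG.** The same device implements Chickering's (1995) procedure in linear time. That procedure visits the nodes in topological order. For a node $V$ with last parent $U$, it tests (3) and $Pa_{\mathcal D^*}(U)\subseteq Pa_{\mathcal D}(V)$. If both hold, it sets $Pa_{\mathcal D^*}(V)=Pa_{\mathcal D^*}(U)$. Otherwise it sets $Pa_{\mathcal D^*}(V)=Pa_{\mathcal D}(V)$. The second test stops at its first failure and so takes time $\mathcal O(|Pa_{\mathcal D}(V)|)$.

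**Locally closed graphs.** We fix the directions between strong components by adding auxiliary parents. Yang, Katcoff, and Uhler (2018) use a similar construction to encode interventions.

**Lemma 19.** *Given a locally closed graph $\mathcal G$ and $\mathcal D\in CE(\mathcal G)$, all reversible edges can be found in time $\mathcal O(n+m)$.*

*Proof.* For each strong component of $\mathcal G$, add to $\mathcal D$ two new non-adjacent nodes with edges into all nodes of that component. The resulting DAG $\mathcal D_+$ has at most $3n$ nodes and $m+2n$ edges. Compute the undirected part $\mathcal H_+$ of its CPDAG. We claim that an edge is reversible in $\mathcal G$ exactly if it is undirected in $\mathcal G$ and lies in $\mathcal H_+$.

A v-structure involving a new node has its middle node $B$ in $\mathbf V$. Its ends are either the two new parents of $B$, or one of them and a parent of $B$ in another strong component. These v-structures are the same for every extension of $\mathcal G$. So all augmented extensions are equivalent, and every reversible edge lies in $\mathcal H_+$.

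Each new edge, and each edge between strong components, belongs to one of these v-structures. So every edge of $\mathcal H_+$ lies inside a strong component of $\mathcal G$.

For the converse, let $\mathcal G'$ be the graph on $\mathbf V$ whose edges are those of $\mathcal H_+$, directed or undirected as in $\mathcal G$. By Fact 2(b), each connected component of $\mathcal G'$ is an induced subgraph of $\mathcal G$. It lies within a strong component, so $\mathcal G'$ is closed under R1, R2 and R4. Moreover, $\mathcal D$ orients $\mathcal G'$ acyclically and without v-structures. Hence $\mathcal G'$ is also closed under R3, and it is an MPDAG with an extension.

By Fact 4, each undirected edge of $\mathcal G'$ takes both directions in extensions of $\mathcal G'$. By Fact 2(c), any such extension, together with the directed edges of the CPDAG of $\mathcal D_+$, forms a DAG equivalent to $\mathcal D_+$. Deleting the new nodes leaves a DAG that is equivalent to $\mathcal D$ and contains all directed edges of $\mathcal G$. This is an extension of $\mathcal G$, which proves the claim. □

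For a chain graph, Lemmas 18 and 19 produce in linear time the restricted chain graph on which van der Zander and Liśkiewicz (2016) spend time $\mathcal O(n^4)$. Sections 6 and 7 are what carries the linear bound over to graphs with semi-directed cycles.

**Arbitrary mixed graphs.** Here we use the elimination of Dor and Tarsi (1992), with one node protected. Maintaining the simplicial nodes of a chordal graph in linear total time is known (see Berendsohn 2025); we use a simple degree test.

**Lemma 20.** *Given a mixed graph $\mathcal G$, an extension $\mathcal D$ and a node $U$, the reversible edges that point into $U$ in $\mathcal D$ can be found in time $\mathcal O(n+m)$.*

*Proof.* We work in the undirected part $\mathcal H$ of $\mathcal D^*$. Call an edge of $\mathcal H$ *prescribed* if it is directed in $\mathcal G$. Repeatedly delete a node other than $U$ that is simplicial in the remaining graph and has no prescribed edge pointing to a remaining node. Let $\mathbf L$ be the set left at the end. We claim that, for a neighbor $W$ of $U$ in $\mathcal H$, some extension contains $U\to W$ exactly if $W\notin\mathbf L$.

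List $\mathbf L$ in a topological order of $\mathcal D$, followed by the deleted nodes in reverse order of deletion. This ordering is perfect and respects the prescribed edges. It gives an extension with $U\to W$ for every neighbor $W\notin\mathbf L$.

Conversely, suppose that an extension contains $U\to W$ with $W\in\mathbf L$. The last node of $\mathbf L$ in a topological order of this extension is not $U$. It is simplicial in the remaining graph and has no prescribed edge into $\mathbf L$. It would have been deleted, a contradiction.

For the time bound, fix a perfect ordering of $\mathcal H$. All neighborhoods now refer to the remaining graph. Let $A'$ be the last node among $A$ and its neighbors. Then $A'$ and its earlier neighbors form a clique containing $A$. The node $A$ is simplicial exactly if this clique contains all neighbors of $A$. Equivalently, the degree of $A$ equals the number of earlier neighbors of $A'$.

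With counters, and with a pointer into each bucket-sorted adjacency list, deletability can thus be tested in constant time. The updates take linear time in total. A deletable node stays deletable, and any other node needs a new test only when one of its neighbors is deleted. □

Applying Lemma 20 to the $k$ nodes incident to undirected boundary edges finds all reversible boundary edges. Together with Lemmas 18 and 19 and the known extension algorithm for MPDAGs, this proves Proposition 11.

## 9 Graphs That Are Not Locally Closed

We prove Theorem 13 by three constructions. Each has $\mathcal O(N)$ nodes and takes time $\mathcal O(N^2)$.

In each, the skeleton consists of a clique $\mathbf C$ and pairwise non-adjacent nodes $V_1,\dots,V_N$. Edges are undirected unless stated otherwise. All directed edges start in $\mathbf C$. Hence there is no v-structure, the graph is closed under R3, and its extensions come from the perfect orderings that respect the directed edges.

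The supplied extension $\mathcal D$ lists $\mathbf C$ in an order respecting the directed edges, followed by the nodes $V_i$. In each construction, no edge of $\mathcal D$ enters $\mathbf X$ from outside, so $\emptyset$ is an adjustment set in $\mathcal D$. By Proposition 9, an adjustment set exists in $\mathcal G$ exactly if $\mathbf Y$ avoids $Amb(\mathbf X)$.

**Encoding a graph.** Let $\Gamma$ be a graph on $\{1,\dots,N\}$ in which some pairs of distinct nodes are *marked*. Call $i$ *free* if no two of its neighbors form a marked pair. If we mark the non-edges, the free nodes are the simplicial ones. If we mark the edges, the free nodes are those in no triangle.

Put nodes $X$, $A_1,\dots,A_N$ and $B_1,\dots,B_N$ into $\mathbf C$. Direct $A_j\to B_l$ whenever $\{j,l\}$ is marked. Make $V_i$ adjacent to $X$ and to all nodes of
$$\mathbf W_i=\{B_l: l\text{ is a neighbor of }i\}\cup\{A_j: j\text{ is not a neighbor of }i\}.$$
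Then $i$ is free exactly if there is no edge $A_j\to B_l$ with $A_j\notin\mathbf W_i$ and $B_l\in\mathbf W_i$. We call such an edge an *obstruction* for $i$. In the orderings below, $A$-nodes precede $B$-nodes within each listed group.

**Dropping R1.** Add to $\mathbf C$ a node $Y$ adjacent to all $V_i$. Direct the edges from $X$ to all other nodes of $\mathbf C$. Let $\mathbf X=\{X\}$ and $\mathbf Y=\{Y\}$. The only directed paths with two edges are $X\to A_j\to B_l$, and $X\to B_l$ is present. So the graph is closed under R2 and R4.

The undirected boundary edges are the edges $X-V_i$, and $\mathcal D$ directs them away from $X$. If $A_j\to B_l$ is an obstruction for $i$, then $V_i\to X$ would force $V_i\to B_l$ by acyclicity. This would create the v-structure $V_i\to B_l\leftarrow A_j$, so $X-V_i$ is not reversible.

If $i$ is free, the ordering
$$V_i,\ X,\ Y,\ \mathbf W_i,\ \text{the rest of }\mathbf C,\ \text{the other }V_j$$
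gives an extension. So does the same ordering with its first two nodes exchanged. The path $X,V_i,Y$ is then ambiguous.

Thus an adjustment set exists exactly if no node is free. Marking the non-edges proves case (a).

**Dropping R4.** Start again from the encoding of $\Gamma$, and direct all edges from $\mathbf W_i$ to $V_i$. Let $\mathbf X=\mathbf C$ and $\mathbf Y=\{V_1,\dots,V_N\}$. Every undirected neighbor of the head of a directed edge lies in $\mathbf C$, so the graph is closed under R1. The ends of a path $A_j\to B_l\to V_i$ are never joined by an undirected edge, so it is closed under R2.

Again the undirected boundary edges are the edges $X-V_i$. If $A_j\to B_l$ is an obstruction for $i$, then $V_i\to X$ would force $A_j\to X$ by acyclicity. This would create the v-structure $A_j\to X\leftarrow V_i$. If $i$ is free, the ordering
$$\mathbf W_i,\ V_i,\ X,\ \text{the rest of }\mathbf C,\ \text{the other }V_j$$
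gives an extension with $V_i\to X$.

Proper paths have at most one edge here, so $Amb(\mathbf X)=\{V_i:i\text{ is free}\}$. Marking the non-edges proves case (b). Marking the edges proves the statement about triangles.

**Dropping R2.** Let $M,M'$ be Boolean $N\times N$ matrices. Let $\mathbf X=\mathbf C=\{X_1,\dots,X_N,A_1,\dots,A_N\}$ and $\mathbf Y=\{V_1,\dots,V_N\}$. Direct $X_i\to A_l$ if $M[i,l]=1$. Add $A_l\to V_j$ if $M'[l,j]=1$, and add $X_i-V_j$ for all $i,j$. The graph is closed under R1 for the same reason as before. It is closed under R4 because the ends of every path $X_i\to A_l\to V_j$ are adjacent.

If entry $(i,j)$ of the Boolean product is one, such a path forces $X_i\to V_j$. If the entry is zero, the ordering
$$\text{all }X_h\text{ with }h\ne i,\ \ Pa_{\mathcal G}(V_j),\ \ V_j,\ \ X_i,\ \ \text{the other }A_l,\ \ \text{the other }V_h$$
gives an extension with $V_j\to X_i$. So $\mathbf Y$ meets $Amb(\mathbf X)$ exactly if the product has a zero entry. This proves case (c) and completes the proof of Theorem 13.

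## 10 Discussion

Finding and testing adjustment sets, and finding minimal ones, takes linear time in chain graphs and MPDAGs, as it does in DAGs. Neither the number of exposures nor the presence of semi-directed cycles affects the bound. In any mixed graph, everything beyond finding one extension and the reversible boundary edges can be done in linear time. For a general mixed graph given without an extension, the algorithms of Wienöbst, Bannach, and Liśkiewicz (2021a) followed by Theorem 7 take time $\mathcal O(n+dm)$.

Theorems 8 and 13 together cover every class defined by closure under a subset of Meek's rules, when one extension is given. The problem is linear if the subset contains R1, R2 and R4. Otherwise it is at least as hard as detecting a simplicial node or a zero in a Boolean matrix product.

These hardness results are reductions, not unconditional lower bounds. The fastest algorithms we know for both problems use matrix multiplication (Kloks, Kratsch, and Müller 2000; Kratsch and Spinrad 2006). Nogler, Totschnig, and Vassilevska Williams (2026) discuss whether this is necessary. A linear-time algorithm for all mixed graphs would solve both problems in time $\mathcal O(N^2)$.
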